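# An interior point iteration with reciprocal centrality: local quadratic convergence without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point method of Costa and Fernandes linearizes centrality in the reciprocal form $y=\mu W^{-1}e$, which is usually regarded as locally slow. We determine how fast this iteration can converge when only the barrier parameter and the step length may be chosen, and no filter test is imposed. Assume exact, Lipschitz continuous Hessians, independent active gradients and strong second order sufficiency. An explicit rule, with one sufficiently large constant, then gives local quadratic convergence after $s$ steps, where $s$ is the number of positive multipliers. Strict complementarity may fail, provided the starting point is suitably centered. The rate is Q-quadratic if some multiplier vanishes and R-quadratic otherwise. In the worst case, neither the order nor the delay can be improved.

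**Keywords:** nonlinear programming, interior point method, quadratic convergence, strict complementarity

**PACS:** 02.60.Pn

## INTRODUCTION

This paper studies the local speed of the Newton iteration inside the interior point filter method of Costa and Fernandes [1], for the problem

$$\min_{x\in R^n}F(x)\quad\text{s.t.}\quad h(x)\ge 0, \tag{1}$$

with smooth $F:R^n\to R$ and $h:R^n\to R^m$. That iteration is a hybrid. Like a primal-dual method, it has independent slacks $w$ and multipliers $y$. Like a primal barrier method, it linearizes $y_i=\mu/w_i$ rather than $w_iy_i=\mu$. No update of $\mu$ and no rate are given in [1]. We ask how fast the iteration can converge if the two scalars at our disposal, $\mu$ and the step length, are chosen as well as possible.

Earlier work suggests a poor answer. The product form $w_iy_i=\mu$ converges quadratically under strict complementarity [2], whereas a primal barrier step is typically infeasible after a large reduction of $\mu$ [3]. The barrier method can be made superlinear for linear objectives [4], and cycles of one extrapolation and several Newton corrections reach order about $1.17$ per step [5]. Both results assume strict complementarity. See [6] for a related result on affine scaling, and [7] for a recent use of the reciprocal linearization in complexity analysis.

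Without strict complementarity, standard product form methods lose superlinear convergence [8], and the central path lies at distance of order $\sqrt\mu$ from the solution [9]. The interior point remedies we know change the step, through estimates of the degenerate indices [10], higher order terms [11], or, for simple bounds, a new scaling and a projection [12]. Sequential quadratic programming remains quadratic, but it solves an inequality constrained subproblem at each step [13].

We show that the iteration of [1], with exact Hessians, needs no such change. Near a solution with independent active gradients and strong second order sufficiency, it can converge quadratically with one linear system per step (Theorem 2). Under strict complementarity every nearby interior starting point is allowed. Otherwise, a wide neighborhood of the central path is allowed. Quadratic convergence begins after one step for each positive multiplier, and this delay is sharp (Theorem 3). On a one-variable problem covered by Theorem 2, the product form is at best linear for all barrier parameters and all step lengths up to one.

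Three ideas are borrowed. The critical role of halving $\mu$ is visible in [3]. Comparing multipliers with a residual is a standard identification device [14]. Steps that almost reach the boundary are known to imitate active set methods [15].

## THE INTERIOR POINT ITERATION AND THE PARAMETER RULE

Let $u=(x,w,y)$, and call $u$ *interior* if $w>0$ and $y>0$. Let $A$ be the Jacobian of $h$, $W=\mathrm{diag}(w_i)$, $e$ the vector of ones and $H=\nabla^2F-\sum_i y_i\nabla^2h_i$. Norms are Euclidean unless indicated. Powers and minima of vectors are componentwise. The residuals are

$$\sigma=\nabla F(x)-A^Ty,\qquad \rho=w-h(x),\qquad \gamma_w=\mu W^{-1}e-y,$$

and we write $G(u)=(\sigma,\rho)$. The direction $\Delta=(\Delta x,\Delta w,\Delta y)$ of [1] solves

$$\begin{bmatrix}-H&A^T\\A&\mu^{-1}W^2\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}\sigma\\ \rho+\mu^{-1}W^2\gamma_w\end{bmatrix},\qquad \Delta w=\mu^{-1}W^2(\gamma_w-\Delta y). \tag{2}$$

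Equivalently, the Newton point $\hat u=u+\Delta$ satisfies

$$G(u)+G'(u)(\hat u-u)=0,\qquad \frac{\hat w_i}{w_i}+\frac{w_i\hat y_i}{\mu}=2\quad(i=1,\dots,m). \tag{3}$$

The next iterate is $u^+=u+\alpha\Delta$ with $\alpha\in(0,1]$, and it must be interior. By (3),

$$w_i^+=w_i\left(1+\alpha-\alpha\,w_i\hat y_i/\mu\right). \tag{4}$$

We denote by $\alpha^{\max}$ the largest $\alpha\le1$ for which $w^+\ge0$ and $y^+\ge0$.

The convergence statement of [1] includes $\theta_c=\|\gamma_w\|\to0$. Our first result shows that a fast sequence must give this up, when $\theta_c$ at $u_k$ is measured with the parameter $\mu_k$ of the step from $u_k$.

**Theorem 1** *Consider interior iterates generated by (2), with any matrices in place of $H$. Suppose that $y_{k,i}\to y_i^*>0$ and $g=\limsup_k|\mu_k/w_{k,i}-y_{k,i}|<y_i^*/2$. Then*

$$\liminf_{k\to\infty}\frac{w_{k+1,i}}{w_{k,i}}\ge\frac{y_i^*-2g}{y_i^*-g}.$$

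*In particular, if $\theta_c\to0$, then $w_{k,i}$ does not converge to zero R-linearly.*

*Proof.* Put $\gamma=\mu/w_i-y_i$. The last equation of (2) gives

$$\frac{w_i^+}{w_i}-1=\frac{\alpha\gamma-(y_i^+-y_i)}{y_i+\gamma}.$$

Since $y_i^+-y_i\to0$, the lower limit of the right side is at least $-g/(y_i^*-g)$. ∎

We now describe the rule. It uses a constant $M\ge1$ and the residual

$$R(u)=\|G(u)\|+\|\min(w,y)\|.$$

Given an interior point $u_0$, let $s$ be the number of indices with $y_{0,i}>MR(u_0)$, and set

$$\zeta_0=\min\{R(u_0),y_{0,1},\dots,y_{0,m}\},\qquad \zeta_{k+1}=\zeta_k^2,\qquad \tau_k=1-\zeta_{k+2s+2}.$$

At $u=u_k$ compute $R=R(u)$ and $p=\max\{0,\ \max_i w_i(y_i-MR)\}$. Then take one step of the following type.

| Type | Used when | $\mu$ | $\alpha$ |
|---|---|---|---|
| (a) | $k<s$ | $p^{5/4}$ | $\tau_k\alpha^{\max}$ |
| (b) | $k>s>0$ and $k-s$ is odd | $p/2$ | $\tau_k\alpha^{\max}$ |
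| (c) | otherwise | $p+\sqrt M R^3$ | $1-MR$ |

Each step of type (a) or (b) sends one strongly active slack almost to zero. In type (b), $\mu$ is tuned so that this happens at an almost unit step. Steps of type (c) use the barrier to keep the weakly active slacks comparable with the error.

## QUADRATIC LOCAL CONVERGENCE

Let $u^*=(x^*,h(x^*),y^*)$ be a KKT point of (1). The strongly active, weakly active and inactive indices are

$$S=\{i:y_i^*>0\},\qquad D=\{i:w_i^*=y_i^*=0\},\qquad I=\{i:w_i^*>0\}.$$

Strict complementarity means $D=\emptyset$. The following assumptions hold throughout this section.

**A1** *The Hessians of $F$ and $h_i$ exist and are Lipschitz continuous near $x^*$.*

**A2** *The gradients $\nabla h_i(x^*)$, $i\in S\cup D$, are linearly independent.*

**A3** *$H(x^*,y^*)$ is positive definite on $\{d:\nabla h_i(x^*)^Td=0,\ i\in S\}$.*

Write $E=\|u-u^*\|$ and $P=\max_{i\in S}w_i$, so that $P\le E$. Terms indexed by an empty set are zero. If $D\ne\emptyset$, we require of the starting point that, for a given $K\ge1$,

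$$\min_{i\in D}w_{0,i}\ge E_0/K,\qquad P_0\le KE_0^2. \tag{5}$$

The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$ for positive quantities. Implied constants depend only on the problem, on $K$, and on a constant $K_1$ that these will determine. They do not depend on $M$, $u_0$ or $k$. We choose $M$ after these constants, and the neighborhood of $u^*$ last. Thus $M^2E\le1$ may be assumed.

The first lemma collects standard consequences of the assumptions. For $S\subseteq T\subseteq S\cup D$ and $z=(z_x,z_w,z_y)$, let

$$J_Tz=\big(G'(u^*)z,\ z_{w,T},\ z_{y,T^c}\big).$$

**Lemma 1** *Every $J_T$ is nonsingular, and $R\asymp E$ for interior points near $u^*$. For $v\in R^D$, let $Lv$ be the solution $z$ of*

$$G'(u^*)z=0,\qquad z_{w,S}=0,\qquad z_{y,D}=v,\qquad z_{y,I}=0,$$

*and let $Qv=z_{w,D}$. Then $Q$ is symmetric and positive definite.*

*Proof.* Evaluate $A$ and $H$ at $u^*$. The equation $G'(u^*)z=0$ means $Hz_x=A^Tz_y$ and $z_w=Az_x$. If $J_Tz=0$, then $z_x^THz_x=z_w^Tz_y=0$. Hence $z_x=0$ by A3, so $z_w=0$, and $z_y=0$ by A2.

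For $u$ near $u^*$, take $T=\{i:w_i\le y_i\}$. Up to the order of components, $J_T(u-u^*)=(G(u),\min(w,y))+O(E^2)$. This gives $R\asymp E$.

For $z=Lv$ and $z'=Lv'$ we have $v'^TQv=z_y'^Tz_w=z_x'^THz_x$. So $Q$ is symmetric, and $v^TQv>0$ unless $z_x=0$. In that case A2 gives $v=0$. ∎

Lemma 1 shows that (5) holds on any wide neighborhood of the central path near $u^*$. Indeed, suppose that $D\neq\emptyset$, $\|G(u)\|=O(\sqrt\nu)$ and $w_iy_i\asymp\nu$ for all $i$. Then $E=O(\sqrt\nu)$. For $i\in D$ both $w_i$ and $y_i$ are at most $E$, so $w_i\asymp E\asymp\sqrt\nu$. Also $P=O(\nu)$.

The next lemma locates the Newton point.

**Lemma 2** *Let $u$ be interior. If $\eta=E+P^2/\mu+\max_{i\notin S}\mu/w_i^2$ is small enough, then (2) has a unique solution, and*

$$\hat u-u^*=2\mu Lw_D^{-1}+O\big(E^2+P+P^2/\mu+\mu+\eta\mu\|w_D^{-1}\|\big).$$

*Proof.* In terms of $z=\hat u-u^*$, the system (3) reads

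$$\begin{aligned}
G'(u)z&=G'(u)(u-u^*)-G(u)=O(E^2),\\
z_{w,i}+(w_i^2/\mu)z_{y,i}&=2w_i-(w_i^2/\mu)y_i^* &&(i\in S),\\
z_{y,i}+(\mu/w_i^2)z_{w,i}&=2\mu/w_i-(\mu/w_i^2)w_i^* &&(i\notin S).
\end{aligned}$$

Its matrix is $J_S+O(\eta)$. The right side is $O(P+P^2/\mu)$ for $i\in S$, exactly $2\mu/w_i$ for $i\in D$, and $O(\mu)$ for $i\in I$. The claim follows from the nonsingularity of $J_S$. ∎

For large $M$ and small $E$, Lemma 1 gives $y_i\le E\le MR$ for $i\notin S$, while $y_i-MR$ is close to $y_i^*$ for $i\in S$. Hence $s=|S|$. Moreover $p\asymp P$ if $S\ne\emptyset$, and $p=0$ otherwise. We can now analyze a single step.

**Lemma 3** *Fix $K_1\ge1$, let $M$ be large, and let $u$ be interior with $E$ small. Consider a step of type (c) or, if $S\ne\emptyset$, of type (a) or (b), with any $\tau\in(0,1)$. If $D\ne\emptyset$, assume*

$$\min_{i\in D}w_i\ge E/K_1,\qquad P\le\begin{cases}K_1E^2&\text{in type (a)},\\ E^3&\text{in types (b), (c)}.\end{cases} \tag{6}$$

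*Then the step is well defined, $u^+$ is interior, and the following hold.*

*(i) $w^+\le2w$ and $y^+\ge(1-\alpha)y$.*

*(ii) In types (a) and (b) there is a blocking index $i\in S$, with $w_i\asymp P$ and $w_i^+=(1-\tau)w_i$.*

*(iii) In type (a), $\alpha\le1/2$. In types (b) and (c), $ME=O(1-\alpha)$ and $1-\alpha=O(ME+1-\tau)$. In all types, $1-\alpha\ge E$.*

*(iv) With $b=2\sqrt MR^3Lw_D^{-1}$ in type (c) and $b=0$ otherwise,*

$$u^+-u^*=(1-\alpha)(u-u^*)+b+O(E^2+P).$$

*Proof.* We first apply Lemma 2 to $z=\hat u-u^*$. Terms involving $w_D$ occur only when (6) is available.

In type (a), $\mu\asymp P^{5/4}$ and $\eta=O(E^{1/2})$. If $D\ne\emptyset$, then $\mu\|w_D^{-1}\|=O(P^{5/4}/E)=O(P^{3/4})$. Thus $z=O(E^2+P^{3/4})$.

In type (b), $\mu\asymp P$, $\eta=O(E)$ and $\mu\|w_D^{-1}\|=O(E^2)$. Thus $z=O(E^2+P)$.

In type (c), $P^2/\mu=O(P)$, $\mu=O(P+E^2)$ and $\eta=O(\sqrt ME)$. Also $\mu\|w_D^{-1}\|=O(\sqrt ME^2)$ and $p\|w_D^{-1}\|=O(E^2)$. Thus

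$$z=b+O(E^2+P),\qquad b=O(\sqrt ME^2). \tag{7}$$

In all types $\|z\|$ is small, and if $D\ne\emptyset$ then $\|z\|/E$ is small. Therefore $\hat y_i>0$ for $i\in S$, $\hat w_i>0$ for $i\in I$, and $\hat w_i<2w_i$ for $i\notin S$. By (3), the conditions $\hat y_i>0$ and $\hat w_i<2w_i$ are equivalent, so both hold for every $i$. This proves (i). It also shows that only slacks in $S\cup D$ can restrict the step.

If $S\ne\emptyset$, let $q=\max_{i\in S}w_i\hat y_i\asymp P$. By (4), if $q>2\mu$, the first slack in $S$ to reach zero is one that attains this maximum. It does so at

$$\bar\alpha=\frac{\mu}{q-\mu}<1 .$$

In type (a) this gives $\bar\alpha\asymp P^{1/4}$. In type (b), $\hat y_i-y_i=O(E)$, so for large $M$ the difference $\hat y_i-(y_i-MR)$ is positive and of order $ME$ for every $i\in S$. Hence $q-p\asymp MEP$ and

$$1-\bar\alpha=\frac{q-p}{q-p/2}\asymp ME .$$

In type (c), $q<2p\le2\mu$, so the slacks in $S$ remain positive.

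For $i\in D$ we have $w_i^+\ge(1-\alpha)E/K_1-\|z\|$. In type (a) this is positive for $\alpha\le\bar\alpha$, because $\bar\alpha$ and $\|z\|/E$ are small. In type (b) with $\alpha\le\bar\alpha$, and in type (c), the first term is at least a fixed multiple of $ME^2$, while $\|z\|=O(\sqrt ME^2)$. So it is positive for large $M$.

Consequently $\alpha^{\max}=\bar\alpha$ in types (a) and (b), and $u^+$ is interior in all types. Statements (ii) and (iii) follow.

Finally, $u^+-u^*=(1-\alpha)(u-u^*)+\alpha z$. This gives (iv), using $\alpha=O(P^{1/4})$ in type (a) and $(1-\alpha)b=O(M^{3/2}E^3)=O(E^2)$ in type (c). ∎

Although a step controls only one strongly active slack, all of them are negligible after $s$ steps.

**Lemma 4** *Suppose that $\zeta_0<1$ and that Lemma 3 applies to iterations $0,\dots,k-1$. If $k\ge s$, then $P_k=O(\zeta_k^4)$. If some $y_i^*$ is zero, then $\zeta_k\le E_k$.*

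*Proof.* The first claim is trivial if $s=0$. Let $k\ge s\ge1$. Among the iterations $j$ with $\max\{0,k-2s\}\le j<k$, at least $s$ have type (a) or (b). Each leaves its blocking slack below $1-\tau_j\le\zeta_{k+2}=\zeta_k^4$. A slack at most doubles in one step.

If every index of $S$ blocks in this window, then $P_k\le4^s\zeta_k^4$. Otherwise some index $i$ blocks twice. At the second such iteration $j$, Lemma 3(ii) gives $P_j=O(w_{j,i})=O(\zeta_k^4)$. Since $P_k\le4^sP_j$, the first claim follows.

If $y_i^*=0$, then $y_{j+1,i}\ge(1-\alpha_j)y_{j,i}\ge E_jy_{j,i}\ge y_{j,i}^2$. Hence $E_k\ge y_{k,i}\ge\zeta_k$. ∎

Each step can disturb the direction of the error by $O(1/M)$. The next lemma shows that steps of type (c) stop these disturbances from accumulating.

**Lemma 5** *Let $D\ne\emptyset$. There is a constant $K_1$, depending only on the problem and $K$, with the following property for large $M$. If (5) holds and Lemma 3 applies with this $K_1$ to iterations $0,\dots,k-1$, then $\min_{i\in D}w_{k,i}\ge E_k/K_1$. If $k<s$, then also $P_k\le K_1E_k^2$.*

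*Proof.* On the positive orthant of $R^D$ define

$$\Phi(d)=\tfrac12d^TQ^{-1}d-\sum_{i\in D}\log d_i .$$

This function is convex and has compact sublevel sets, and $Q\nabla\Phi(d)=d-Qd^{-1}$. Choose $\Phi_0$ larger than the maximum of $\Phi$ on $[1/K,1]^D$, and put

$$\Omega=\{\Phi\le\Phi_0+1\},\qquad \omega=\min_{d\in\Omega}\min_id_i,\qquad V=1+\max_{d\in\Omega}\|Ld^{-1}\|,$$

$$K_1=\max\{(V+1)/\omega,\ 8^sK/\omega^2\}.$$

Define an auxiliary scale by $\varepsilon_0=E_0$ and

$$\varepsilon_{j+1}=(1-\alpha_j)(1+t_j)\varepsilon_j,\qquad t_j=\begin{cases}2R_j^2/(\sqrt M\varepsilon_j^2)&\text{in type (c)},\\0&\text{otherwise}.\end{cases}$$

Let $v_j=(u_j-u^*)/\varepsilon_j$, $d_j=w_{j,D}/\varepsilon_j$ and

$$X_j=\max\{0,\ \Phi(d_j)-\Phi_0,\ \|v_j\|-V\}.$$

By (5), $X_0=0$. We prove by induction that $X_j\le1$ for $j\le k$. This bound implies

$$\omega\varepsilon_j\le w_{j,i}\le E_j\le(V+1)\varepsilon_j\qquad(i\in D). \tag{8}$$

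Suppose that $X_j\le1$ and $j<k$. By (8), $t_j\asymp M^{-1/2}$ in type (c). By (6) and Lemma 3(iii), $(E_j^2+P_j)/((1-\alpha_j)\varepsilon_j)=O(1/M)$ in every type. Dividing Lemma 3(iv) by $\varepsilon_{j+1}$ therefore gives

$$v_{j+1}=\frac{v_j+t_jLd_j^{-1}}{1+t_j}+O(1/M).$$

In particular, $d_{j+1}=d_j-t_jQ\nabla\Phi(d_j)+O(1/M)$. For large $M$ this move stays in a fixed compact neighborhood of $\Omega$ inside the positive orthant. Taylor's formula and the triangle inequality yield

$$\begin{aligned}
\Phi(d_{j+1})&\le\Phi(d_j)-t_j\nabla\Phi(d_j)^TQ\nabla\Phi(d_j)+O(1/M),\\
\|v_{j+1}\|-V&\le\frac{\|v_j\|-V-t_j}{1+t_j}+O(1/M).
\end{aligned}$$

Since $\Phi_0>\min\Phi$, the quantity $\nabla\Phi^TQ\nabla\Phi$ has a positive minimum on $\{\Phi_0\le\Phi\le\Phi_0+1\}$. Thus there are $c_1,c_2>0$, independent of $M$, such that

$$X_{j+1}\le\begin{cases}\max\{0,\ X_j-c_1/\sqrt M\}+c_2/M&\text{in type (c)},\\ X_j+c_2/M&\text{otherwise}.\end{cases}$$

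At most $s$ consecutive steps are not of type (c). Take $M$ so large that $(s+1)c_2/M\le\min\{1,c_1/\sqrt M\}$. Then $X_j$ never exceeds $(s+1)c_2/M$, because each step of type (c) brings it back to at most $c_2/M$. This completes the induction.

The first claim follows from (8). If $k<s$, then $P_k\le2^sKE_0^2$ and $E_k\ge\omega\varepsilon_k\ge\omega2^{-s}E_0$, which gives the second. ∎

We can now prove the main result.

**Theorem 2** *Suppose A1–A3 hold and let $K\ge1$. For every sufficiently large $M$ there are $\delta,C>0$ with the following property. Let $u_0$ be interior with $E_0\le\delta$, and assume (5) if $D\ne\emptyset$. Then the rule is well defined, $s=|S|$, and the iterates are interior and converge R-quadratically to $u^*$. More precisely,*

$$E_k+\zeta_k\le CE_0\quad(k\le s),\qquad E_{k+1}+\zeta_{k+1}\le C(E_k+\zeta_k)^2\quad(k\ge s). \tag{9}$$

*If some $y_i^*$ is zero, in particular if strict complementarity fails, then*

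$$\|u_{k+1}-u^*\|\le4C\,\|u_k-u^*\|^2\qquad\text{for all }k\ge s .$$

*Proof.* Take $K_1$ from Lemma 5, or $K_1=1$ if $D=\emptyset$, and then fix a large $M$. We show by induction that Lemma 3 applies to every iteration. Suppose that it applies to all $j<k$.

For those $j$ with $j<s$, Lemma 3(iv) and $P_j\le E_j$ give $E_{j+1}=O(E_j)$. Also $\zeta_0\le R(u_0)=O(E_0)$. For those with $j\ge s$, Lemma 3(iii)–(iv), (7), Lemma 4 and $1-\tau_j\le\zeta_j$ give

$$E_{j+1}=O\big(ME_j^2+\zeta_jE_j+\zeta_j^4\big).$$

So (9) holds up to index $k$, with $C\ge1$ independent of $k$, $u_0$ and $\delta$. If $C^2\delta\le1/2$, it follows that $E_k+\zeta_k\le C\delta$. For small $\delta$, the point $u_k$ is therefore close enough to $u^*$ for Lemma 3.

If $D\ne\emptyset$, we must also check (6). Lemma 5 gives its first part, and its second part when $k<s$. When $k\ge s$, Lemma 4 gives $P_k=O(E_k^4)$, so $P_k\le E_k^3$ for small $\delta$.

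This completes the induction and proves (9), which implies R-quadratic convergence. The last claim follows from $\zeta_k\le E_k$. ∎

If $h$ is affine and $w_0=h(x_0)$, then $\Delta x$ in (2) is the Newton direction of $F-\mu\sum_i\log h_i$. For linear constraints, Theorem 2 is therefore also a result about the classical damped Newton barrier method.

## LOWER BOUNDS

By Theorem 2, $s+1$ steps square the initial error. The following result shows that $s$ steps may gain only a constant factor, even if the parameters are chosen with full knowledge of the problem. For $s\ge1$ consider

$$\min\ x_1+\dots+x_s+\tfrac12x_{s+1}^2\quad\text{s.t.}\quad x_1,\dots,x_s\ge0,\quad 1+x_{s+1}\ge0. \tag{10}$$

Its solution $x^*=0$ satisfies A1–A3 and strict complementarity, with $|S|=s$.

**Theorem 3** *For almost every $v\in(0,1)^s$ there is $c>0$ with the following property. Let $0<\varepsilon\le1$, and start the iteration for (10) at $x_0=\varepsilon(v,1)$, $w_0=h(x_0)$, $y_0=(1,\dots,1,\varepsilon)$. Then every choice of $\mu_k>0$ and $\alpha_k\in(0,1]$ that keeps the iterates interior has $E_k\ge cE_0$ for all $k\le s$.*

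*Proof.* The map $G$ is affine and $G(u_0)=0$, so $G$ vanishes at all iterates and Newton points. Thus $\hat y_i=1$ for $i\le s$. By (4), the vector $a=(w_1,\dots,w_s)/\varepsilon$ starts at $v$ and is updated by

$$\Psi_{\beta,t}(a)=\beta\left(a-t\,a^2/\|a\|_\infty\right),\qquad \beta=1+\alpha,\quad t=\frac{\alpha P}{(1+\alpha)\mu}.$$

Positivity requires $t<1$. With $\Psi_{\beta,t}(0)=0$, the map is jointly continuous in $(\beta,t)\in[1,2]\times[0,1]$ and $a\in[0,\infty)^s$. It is also positively homogeneous in $a$.

Let $Z_k$ be the set of $a\ge0$ that some composition of $k$ such maps sends to zero. It is a semialgebraic cone, $Z_0=\{0\}$, and $Z_k\subseteq Z_{k+1}$. If $a\in Z_{k+1}$, then $a-\lambda a^2\in Z_k$ for some real $\lambda$.

A semialgebraic map cannot raise the dimension of a semialgebraic set, and it preserves that dimension if its fibers are finite [16]. The map $(a,\lambda)\mapsto(a-\lambda a^2,\lambda)$ has finite fibers. So the preimage of $Z_k\times R$, and its projection onto the variable $a$, have dimension at most $\dim Z_k+1$. Hence $\dim Z_{s-1}\le s-1$, and almost every $v$ lies outside $Z_{s-1}$. For such $v$, compactness of the parameter range gives $c_1\in(0,1]$ with

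$$P_k\ge c_1\varepsilon\qquad(k\le s-1).$$

Now write $w$ and $y$ for the components with index $s+1$. We have $w=1+y$ and $\hat w=1+\hat y$, so (3) gives

$$\hat y=\frac{\mu(2w-1)}{\mu+w^2}\ge\frac{\mu}{\mu+w^2}>0.$$

In particular $w$ at most doubles in each step, so $w\le2^{s+1}$ up to iteration $s$. For $k\le s-1$, the condition $t<1$ gives $\mu\ge\alpha c_1\varepsilon/2$. Thus $\hat y\ge c_2\alpha\varepsilon$ for a constant $c_2>0$, and

$$y^+\ge(1-\alpha)y+c_2\alpha^2\varepsilon\ge\min\{y/2,\ c_2\varepsilon/4\}.$$

For $k\le s$, it follows that $E_k\ge y_{k,s+1}$ is at least a fixed multiple of $\varepsilon$. Since $E_0=O(\varepsilon)$, the proof is complete. ∎

The order two is also optimal. Take $F=x_1^2/2+x_1^3/3+x_2$ and $h=x_2$, which satisfy A1–A3 at the origin. For $0<x_1\le1$, every $\mu$ and every $\alpha\in(0,1]$ give

$$x_1\ge x_1^+=x_1-\alpha\,\frac{x_1+x_1^2}{1+2x_1}\ge\frac{x_1^2}{3}.$$

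Finally, Theorem 2 has no counterpart for the product form. Take $F=x^2/2$ and $h=x$, and start at a central point $x=w=y>0$. Assumptions A1–A3 and (5) hold. Newton's method for $\sigma=0$, $\rho=0$, $wy=\mu$ gives

$$\Delta x=\Delta w=\Delta y=\frac{\mu-x^2}{2x}.$$

Hence $x_{k+1}\ge x_k/2$ for all $\mu_k\ge0$ and $\alpha_k\in(0,1]$. The reciprocal form has $\hat x=2\mu x/(\mu+x^2)$, and a step of type (c) gives $x^+=(M+2\sqrt M)x^2+o(x^2)$.

## CONCLUSIONS

Under A1–A3, and the centering condition (5) when strict complementarity fails, the Newton iteration of [1] can be made locally quadratic through its two scalars alone. In the worst case the reciprocal form costs exactly one preliminary step for each positive multiplier. In return, it is quadratic on degenerate problems where the product form, with step lengths up to one, is at best linear.

These results assume exact arithmetic and exact Hessians, and no numerical experiments are reported. The required size of $M$ depends on the problem, and the rule makes the strongly active slacks extremely small. We do not claim that its steps pass the filter of [1]. By Theorem 1, a globalization that preserves their speed cannot force $\theta_c\to0$ when some multiplier is positive. Designing such a globalization, and extending the rule to BFGS matrices, remain open.
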